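# When Does Optimistic Closure Hold in Kernel-Based Reinforcement Learning? A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Several regret bounds in kernel-based reinforcement learning assume *optimistic closure*: all optimistic value functions lie in a ball of some reproducing kernel Hilbert space (RKHS). We determine when this is true. For a Matérn kernel of smoothness $\nu$ on a $d$-dimensional state space, an RKHS with a bounded kernel and this property exists if and only if $d<\min\{3,2\nu\}$. For squared exponential and linear kernels, it exists if and only if $d\le2$. If an error $\epsilon$ is allowed, the smallest possible radius is $\tilde\Theta(\epsilon^{-\max\{0,\,(d-3)/2,\,d/(2\nu)-1\}})$. We then establish a data-dependent substitute for closure that holds for every bounded kernel. It shows that the average reward algorithm KUCB-RL keeps its regret rates where the assumption fails.

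## 1 Introduction

Reinforcement learning (RL) in large state spaces requires function approximation. Kernel ridge regression is a natural step beyond tabular and linear models, since it represents nonlinear functions and has a closed-form uncertainty estimate. Optimistic algorithms add this estimate to their prediction, maximize over actions, and use the result as the next regression target. The target then depends on the data, so confidence intervals for a fixed function do not apply.

One remedy is to assume that every possible target has bounded norm in the RKHS of a second kernel $k'$ on the state space. This is the optimistic closure assumption of Chowdhury and Oliveira (2023). Vakili and Olkhovskaya (2024) use it to prove no-regret guarantees for their algorithm KUCB-RL in the infinite horizon average reward setting, with linear, squared exponential (SE) and Matérn kernels. They list it as a limitation, and suggest relaxing it by finding upper confidence bounds that are themselves RKHS elements.

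Optimistic closure does not involve the transition probabilities. For a given kernel, reward and state space, a suitable $k'$ either exists or does not. In this work, we ask when it exists, and how large the norms must be when closure is only approximate.

### 1.1 Contributions

Our main result, Theorem 1, shows that closure holds exactly when $d<\min\{3,2\nu\}$, with both boundary cases settled. It also gives the cost of approximate closure up to logarithmic factors, for the best bounded kernel $k'$ and for each Matérn kernel $k'$. The lower bounds use only actual kernel ridge uncertainty estimates. For $d\ge3$ and at least two actions, one observation per action already defeats every $k'$ (Proposition 2).

The guarantees that assume closure therefore do not apply to these kernels in three or more state dimensions. We complement this with a confidence interval that needs no second kernel (Theorem 3), and use it to recover the regret rates of KUCB-RL in every dimension (Theorem 4).

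### 1.2 Related Work

Jin et al. (2020) and Yang et al. (2020) handle data-dependent targets by covering the value class in the supremum norm. For Matérn kernels, the resulting regret bound can exceed $T$. Pavlovic et al. (2026) obtain sublinear regret under preference feedback by tuning the regularization and the cover. Maran et al. (2024) and Hu and Simchi-Levi (2026) avoid closure in the episodic setting through algorithms based on local polynomials, and the latter attain the minimax rate for Sobolev kernels. Vakili (2024) regards closure as unrealistic. To our knowledge, no earlier work decides when it holds.

The closest work in analysis is Schölpple and Steinwart (2023), who show that a Hölder ball needs smoothness at least $d/2$ to fit in an RKHS with a bounded kernel. This does not settle our question, because the optimistic class is not a Hölder ball. Bourdaud and Meyer (1991) show that $f\mapsto|f|$ is bounded on the Sobolev space $H^\mu$ for $0<\mu<3/2$. Our Lemma 3 is an estimate of that type for suprema of infinite families. Our test functions for kinks are ridgelets (Candès, 1999), and nearly orthogonal ridge functions also appear in the lower bounds of Siegel and Xu (2021).

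Theorem 3 draws on three known ideas:

- the conversion of mistake bounds into sequential covers, followed by chaining (Ben-David et al., 2009; Rakhlin et al., 2015);
- perceptron updates, and the log-determinant updates of Davis et al. (2007);
- tuning of the ridge parameter (Whitehouse et al., 2023).

**Table 1.** Noise term in the confidence width, without logarithms and scale factors. Here $\gamma$ is the information gain and $\mathcal N$ is a covering number of the value class.

| Work | Noise term | Needs closure |
|---|---|---|
| Yang et al. (2020) | $\sqrt{\gamma+\log\mathcal N}$ | No |
| Chowdhury and Oliveira (2023) | $\sqrt\gamma$ | Yes |
| Vakili and Olkhovskaya (2024) | $\sqrt\gamma$ | Yes |
| Theorem 3 (finitely many actions) | $\sqrt\gamma$ | No |

## 2 Problem Formulation

### 2.1 Average Reward MDPs

A Markov decision process (MDP) has a state space $\mathcal S$, a finite action set $\mathcal A$, a known reward $r:\mathcal Z\to[0,1]$ on $\mathcal Z=\mathcal S\times\mathcal A$, and unknown transitions $P$. We write $[Pv](z)=\mathbb E_{s'\sim P(\cdot|z)}v(s')$.

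**Assumption 1.** There are $J^\star\in[0,1]$ and bounded measurable $q^\star,v^\star$ with $J^\star+q^\star=r+Pv^\star$ and $v^\star=\max_aq^\star(\cdot,a)$.

The regret is $\mathcal R(T)=\sum_{t\le T}(J^\star-r(z_t))$, where $z_t=(s_t,a_t)$. We write $\mathrm{sp}(v^\star)=\sup v^\star-\inf v^\star$.

### 2.2 Kernel-Based Prediction and Information Gain

Let $k$ be a measurable kernel on $\mathcal Z$ with $k(z,z)\le1$, separable RKHS $\mathcal H_k$, and feature map $\phi(z)=k(\cdot,z)$. For a positive invertible operator $\Sigma$, put $\sigma_\Sigma(z)=\|\Sigma^{-1/2}\phi(z)\|$. Given transitions $(z_i,s_i')_{i\le n}$ and $\rho>0$, define
$$\Sigma_n=I+\frac1\rho\sum_{i\le n}\phi(z_i)\otimes\phi(z_i),\qquad \hat f_{n,v}=\frac1\rho\Sigma_n^{-1}\sum_{i\le n}v(s_i')\phi(z_i),\qquad \sigma_n=\sigma_{\Sigma_n}.$$
Then $\hat f_{n,v}$ is the kernel ridge predictor of $Pv$, and $\sigma_n$ is its uncertainty estimate. The maximum information gain is $\gamma(T;\rho)=\sup_{z_1,\dots,z_T}\frac12\log\det\Sigma_T$.

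**Assumption 2.** $\|Pv\|_{\mathcal H_k}\le B\|v\|_\infty$ for every bounded measurable $v$.

This follows by integration from the assumption of Vakili and Olkhovskaya (2024) that the densities $P(s'|\cdot)$, taken with respect to a finite measure, have bounded RKHS norm. Assumptions 1 and 2 are needed only for the results of Section 4.

### 2.3 The KUCB-RL Algorithm

KUCB-RL works in windows of $w$ steps. Let $\Pi$ denote projection onto $[0,w]$. After $n=0,w,2w,\dots$ steps, the algorithm sets $v_0=0$ and computes
$$q_h=\Pi\big(r+\hat f_{n,v_{h-1}}+\beta\sigma_n\big),\qquad v_h=\max_aq_h(\cdot,a),\qquad h=1,\dots,w.\tag{1}$$
At step $n+j$, for $1\le j\le w$, it acts greedily with respect to $q_{w+1-j}$.

### 2.4 Optimistic Closure and Its Cost

To study closure, we take $\mathcal S=[-1,1]^d$ and
$$k((s,a),(s',a'))=\kappa(s,s')\mathbf 1\{a=a'\}.$$
Here $\kappa$ is a Matérn kernel of smoothness $\nu\in(0,\infty)$, an SE kernel, or the linear kernel $(1+s\cdot s')/(1+d)$. In the last two cases we set $\nu=\infty$. We suppose $r\in\mathcal H_k$, so that a failure of closure is not caused by a rough reward.

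Fix $R\ge\max\{1,\|r\|_{\mathcal H_k}\}$. The optimistic class is
$$\mathcal V=\Big\{\max_a\Pi(r+g+\beta\sigma_\Sigma)(\cdot,a):\ \|g\|_{\mathcal H_k}\le R,\ 0\le\beta\le R,\ \Sigma\succeq I\Big\}.$$
It contains the class of actual exploration bonuses,
$$\mathcal B=\Big\{\max_a\sigma_n(\cdot,a):\ n\ge0,\ z_1,\dots,z_n\in\mathcal Z\Big\}.$$
The class in Vakili and Olkhovskaya (2024) leaves $g$ and $\beta$ unbounded and truncates only from above. It also contains $\mathcal B$, so our lower bounds apply to it.

**Definition 1.** For a class $\mathcal U$ of functions on $\mathcal S$ and a kernel $k'$ with $k'(s,s)\le1$, let
$$C_{k'}(\mathcal U,\epsilon)=\sup_{v\in\mathcal U}\ \inf\big\{\|u\|_{\mathcal H_{k'}}:\|u-v\|_\infty\le\epsilon\big\},\qquad C^\star(\mathcal U,\epsilon)=\inf_{k'}C_{k'}(\mathcal U,\epsilon).$$
Optimistic closure holds for $\mathcal U$ if $C^\star(\mathcal U,0)<\infty$.

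We require no regularity of $k'$ beyond boundedness. The bounded eigenfunctions and summable eigenvalues assumed by Vakili and Olkhovskaya (2024) imply boundedness.

## 3 The Cost of Optimistic Closure

For $\mu>0$, define
$$e(\mu)=\max\Big\{0,\ \mu-\frac32,\ \frac\mu\nu-1\Big\}.$$

**Theorem 1 (Cost of closure).** In the setting of Section 2.4, let $\mathcal B\subseteq\mathcal U\subseteq\mathcal V$.

**(a)** Optimistic closure holds for $\mathcal U$ if and only if
$$d<\min\{3,2\nu\}.$$
In that case, $k'$ can be any Matérn kernel of smoothness $\nu'<\min\{\nu,3/2\}-d/2$.

**(b)** As $\epsilon\to0$, we have $C^\star(\mathcal U,\epsilon)=\tilde\Theta\big(\epsilon^{-e(d/2)}\big)$.

**(c)** If $k'$ is a Matérn kernel of smoothness $\nu'$, then $C_{k'}(\mathcal U,\epsilon)=\tilde\Theta\big(\epsilon^{-e(\nu'+d/2)}\big)$.

The lower bounds lose no logarithmic factor. If $d=\min\{3,2\nu\}$, then also $C^\star(\mathcal U,\epsilon)=\Omega(\sqrt{\log(1/\epsilon)})$.

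Two obstructions produce the threshold. First, observations on parallel strips make the bonus oscillate at frequency $N$ with amplitude $N^{-\nu}$. Second, observations on a hyperplane create a kink, whose component at frequency $N$ has $L^2$ norm $N^{-3/2}$. Each effect occurs in about $N^d$ nearly orthogonal directions, while a bounded kernel has finite trace. The upper bound shows that nothing else contributes to the exponent. The proof is in Section 6.

With several actions, the maximum creates kinks from very little data.

**Proposition 2.** Let $d\ge3$ and $|\mathcal A|\ge2$. Let $\kappa(s,s')=\kappa_0(|s-s'|)$ be any kernel such that $\kappa_0(0)=1$ and, on $(0,\infty)$, the function $\kappa_0$ is positive and $C^2$ with $\kappa_0'<0$. Then closure fails for the subclass of $\mathcal B$ generated by one observation per action.

This covers all Matérn, SE and rational quadratic kernels.

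**Remark 1 (Confidence bounds in the same RKHS).** Take one action and a Matérn kernel $k'=k$, whose RKHS contains the constants. By part (c), the least norm of a function $u$ with $\sigma_n\le u\le\sigma_n+\epsilon$ is, in the worst case over designs,
$$\tilde\Theta\Big(\epsilon^{-\max\{d/(2\nu),\ \nu+(d-3)/2\}}\Big).$$
This is the cost of the relaxation suggested by Vakili and Olkhovskaya (2024) when the new upper bound must stay uniformly close to the usual one. It diverges for every $d$ and $\nu$.

## 4 Regret Bounds for KUCB-RL Without Closure

In this section, the state space, kernel and reward are general, as in Sections 2.1 and 2.2.

### 4.1 Confidence Intervals

Suppose that, for a filtration $(\mathcal F_i)$, the point $z_i$ is $\mathcal F_{i-1}$-measurable, and $s_i'$ is $\mathcal F_i$-measurable with law $P(\cdot|z_i)$ given $\mathcal F_{i-1}$. Fix $T$ and $\delta\in(0,1)$, write $\gamma=\gamma(T;\rho)$, and choose
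$$\ell=\log\frac{9T|\mathcal A|}\delta,\qquad L=200\,\ell^{3/2},\qquad \rho\ge4L^2,\qquad \beta=4w\Big(B+L\sqrt{\frac{\gamma+1}\rho}\Big).\tag{2}$$
We replace the fixed RKHS ball with the data-dependent class
$$\mathcal V_n=\Big\{\max_a\Pi(r+g+\beta\sigma_n)(\cdot,a):\ \|g\|_{\mathcal H_k}\le\tfrac\beta2,\ \ g\ge-\tfrac\beta2\sigma_n\text{ on }\mathcal Z\Big\}.$$

**Theorem 3 (Confidence bound).** Under Assumption 2, with probability at least $1-\delta$, for all $n\le T$, $v\in\mathcal V_n\cup\{0\}$ and $z\in\mathcal Z$,
$$|\hat f_{n,v}(z)-[Pv](z)|\le\tfrac\beta2\sigma_n(z)\qquad\text{and}\qquad\|\hat f_{n,v}\|_{\mathcal H_k}\le\tfrac\beta2 .$$
In particular, the update (1) maps $\mathcal V_n\cup\{0\}$ into $\mathcal V_n$.

Up to logarithms, this is the usual width for a single fixed $v$. The proof, in Section 7, tracks $\sigma_n$ to relative accuracy $\eta$ using $O(\gamma/\eta^2)$ corrections, and then chains over $\eta$.

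**Remark 2 (The class must be restricted).** In the setting of Section 2.4 with $d>2\nu$, no such bound holds over all of $\mathcal B$. Let $P(\cdot|z)$ be uniform and let every $z_i$ equal $z$. Then $\sigma_n^2(z)\le\rho/n$ and $\log\det\Sigma_n\le\log(1+n/\rho)$.

Take $E=\{s_1',\dots,s_n'\}$ and let $v$ be the function $\sigma_E$ of Section 6.1, a pointwise limit of members of $\mathcal B$. Then $\hat f_{n,v}=0$. At least half of $\mathcal S$ is at distance $\Omega(n^{-1/d})$ from $E$, so (4) gives $Pv=\Omega(n^{-\nu/d})$. Any multiplier valid over $\mathcal B$ is therefore $\Omega(n^{1/2-\nu/d}/\sqrt\rho)$, although the log-determinant is only logarithmic in $n$.

### 4.2 Regret Analysis

**Theorem 4.** Under Assumptions 1 and 2, KUCB-RL with parameters (2) satisfies, with probability at least $1-2\delta$,
$$\mathcal R(T)\le\frac{T\,\mathrm{sp}(v^\star)}w+\frac{3\beta}2\Big(\sqrt{8\rho T\gamma}+3w\gamma\Big)+w\sqrt{2T\log(1/\delta)}+w .$$

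The proof is in Section 8. If $\gamma$ is polylogarithmic, the choices $\rho=4L^2$ and $w\asymp T^{1/4}$ give $\tilde O(T^{3/4})$.

Now suppose $\gamma(T;\rho)=\tilde O((T/\rho)^{1/p})$ with $p>1$, which is the bound Vakili and Olkhovskaya (2024) use for polynomial eigendecay. Then $\rho=4L^2T^{1/(p+1)}$ and $w\asymp T^{(p-1)/(4p+4)}$ give $\tilde O(T^{(3p+5)/(4p+4)})$. Both rates match the ones they obtain under closure.

## 5 Discussion and Limitations

For the standard kernels, optimistic closure holds only in one or two state dimensions, and for the Matérn-$1/2$ kernel it never holds. Approximate closure is also expensive. For the SE kernel with $d\ge4$, Theorem 1 shows that a bound of the form $T\epsilon+C^\star(\mathcal V,\epsilon)\sqrt T$ is at least of order $T^{1-1/(d-1)}$. The algorithm nevertheless keeps its guarantees, because the bonus it uses has a small log-determinant.

We note three limitations.

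- We do not determine the powers of the logarithms in Theorem 1.
- Theorem 1 concerns uniform approximation. It does not exclude RKHS upper bounds that are tight only along the trajectory.
- Theorem 4 removes an assumption but does not improve the rates, and we do not claim that they are minimax. Hu and Simchi-Levi (2026) obtain smaller exponents in the episodic setting with a different algorithm.

## 6 Proofs of Theorem 1 and Proposition 2

It suffices to prove the lower bounds for $\mathcal B$ and the upper bounds for $\mathcal V$. Constants $c,C>0$ may depend on the fixed parameters, but not on $\epsilon$ or on the member of the class. The standard facts (F1)–(F4) are stated in Section 9.

Fix a smooth function $\omega:\mathbb R^d\to[0,1]$ that equals $1$ for $|s|\le1/4$ and $0$ for $|s|\ge1/2$.

### 6.1 Tools for the lower bounds

For a class $\mathcal U$ of continuous functions and a smooth test function $\zeta$ supported in $\mathcal S$, put
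$$\Gamma(\zeta)=\Big(\sup_{v\in\mathcal U}\Big|\int v\zeta\Big|-\epsilon\|\zeta\|_{L^1}\Big)_+ .$$
Call a family $(\zeta_i)$ *Bessel with constant $M$* if $\|\sum_ic_i\zeta_i\|_{L^2}^2\le M\sum_ic_i^2$ for all finite sums.

**Lemma 1.** If $(\zeta_i)$ is Bessel with constant $M$, then $C^\star(\mathcal U,\epsilon)^2\ge(2^dM)^{-1}\sum_i\Gamma(\zeta_i)^2$.

*Proof.* We may take the family to be finite. Fix $k'$, a number $C_0>C_{k'}(\mathcal U,\epsilon)$, and any $v_i\in\mathcal U$. Choose $u_i$ with $\|u_i\|_{\mathcal H_{k'}}\le C_0$ and $\|u_i-v_i\|_\infty\le\epsilon$.

Let $\lambda$ be the uniform measure of mass $2^d$ on a regular finite grid in $\mathcal S$. The restriction map $X:\mathcal H_{k'}\to L^2(\lambda)$ has $\|X\|_{\rm HS}^2=\int k'(s,s)\,d\lambda\le2^d$. Let $Z$ map $(c_i)$ to $\sum_ic_i\zeta_i\in L^2(\lambda)$. Then
$$\sum_i\Big(\Big|\int v_i\zeta_i\,d\lambda\Big|-\epsilon\int|\zeta_i|\,d\lambda\Big)_+^2\le\sum_i\langle u_i,X^*\zeta_i\rangle^2\le C_0^2\|X^*Z\|_{\rm HS}^2\le2^dC_0^2\|Z\|^2 .$$
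As the grid is refined, the Riemann sums on the left and the Gram matrix $Z^*Z$ converge to their Lebesgue versions. Take the supremum over each $v_i$, and then the infimum over $C_0$ and $k'$. ∎

If $k'$ is Matérn and $\mu=\nu'+d/2$, then (F1) and Sobolev duality give
$$C_{k'}(\mathcal U,\epsilon)\ge c\,\Gamma(\zeta)/\|\zeta\|_{H^{-\mu}(\mathbb R^d)}.\tag{3}$$

For closed $E\subseteq\mathcal S$, define
$$\sigma_E(s)=\sup\{f(s):\ \|f\|_{\mathcal H_\kappa}\le1,\ f|_E=0\}.$$
This is a bounded pointwise limit of members of $\mathcal B$. To see this, fix an action $a_1$ and a countable dense subset of $(E\times\{a_1\})\cup(\mathcal S\times(\mathcal A\setminus\{a_1\}))$. Let the design visit each of its points infinitely often. We have
$$\sigma_n(z)=\sup\Big\{f(z):\ \|f\|_{\mathcal H_k}^2+\rho^{-1}\sum_{i\le n}f(z_i)^2\le1\Big\}.$$
The constraint sets are weakly compact, and they decrease to the set of functions in the unit ball that vanish on the closure of the design. Hence $\max_a\sigma_n(\cdot,a)\downarrow\sigma_E$. By dominated convergence, we may use $v=\sigma_E$ when bounding $\Gamma$ from below for $\mathcal B$.

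For $\nu<\infty$ and $h\le1$, the bump $\omega((\cdot-s)/h)$ has $H^{\nu+d/2}$ norm at most $Ch^{-\nu}$. Therefore
$$\sigma_E(s)\ge c\min\{1,\mathrm{dist}(s,E)\}^\nu .\tag{4}$$

### 6.2 Oscillations

Let $\nu<\infty$. For $m\in\{1,2,\dots\}^d$, set
$$\zeta_m(s)=\omega(s)\cos(\pi m\cdot s),\qquad E_m=\{s\in\mathcal S:\cos(\pi m\cdot s)\le0\}.$$
The cosines are orthogonal on $\mathcal S$, so $(\zeta_m)$ is Bessel. We have $\|\zeta_m\|_{L^1}\le C$, and the rapid decay of $\hat\omega$ gives $\|\zeta_m\|_{H^{-\mu}}\le C|m|^{-\mu}$.

The product $\sigma_{E_m}\zeta_m$ is nonnegative, because $\sigma_{E_m}$ vanishes on $E_m$. The set $\{|s|\le1/4,\ \cos(\pi m\cdot s)\ge1/2\}$ has measure at least $c$, and its distance from $E_m$ is at least $1/(2\pi|m|)$. By (4),
$$\int\sigma_{E_m}\zeta_m\ge c|m|^{-\nu}.$$
Thus $\Gamma(\zeta_m)\ge c|m|^{-\nu}$ for $|m|\le c\epsilon^{-1/\nu}$. For small $\epsilon$, Lemma 1 and (3) give
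$$C^\star(\mathcal B,\epsilon)^2\ge c\sum_{|m|\le c\epsilon^{-1/\nu}}|m|^{-2\nu},\qquad C_{k'}(\mathcal B,\epsilon)\ge c\,\epsilon^{1-\mu/\nu}.\tag{5}$$
The sum has order $\epsilon^{2-d/\nu}$ if $d>2\nu$, and order $\log(1/\epsilon)$ if $d=2\nu$.

### 6.3 Kinks

**Lemma 2.** Let $\alpha\in(1,2]$, and let $\mathcal U$ be a uniformly bounded class of continuous functions. Suppose that, for every unit vector $\theta$ and every $|b|\le1/8$, some $v\in\mathcal U$ satisfies
$$v(y+t\theta)=v(y)+A(y)|t|+O(|t|^\alpha),\qquad c\le A(y)\le C,\tag{6}$$
whenever $\theta\cdot y=b$, $|y|\le3/4$ and $|t|\le1/4$, with uniform constants. Then, for small $\epsilon$:

- $C^\star(\mathcal U,\epsilon)\ge c\sqrt{\log(1/\epsilon)}$ if $d=3$;
- $C^\star(\mathcal U,\epsilon)\ge c\,\epsilon^{-(d-3)/2}$ if $d>3$;
- $C_{k'}(\mathcal U,\epsilon)\ge c\,\epsilon^{3/2-\mu}$ for Matérn $k'$ with $\mu=\nu'+d/2$, in every dimension.

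*Proof.* Choose a nonzero even Schwartz function $G$ on $\mathbb R$ whose Fourier transform is nonnegative and supported in $1\le|\xi|\le2$. Then $\int G=\int tG=0$, and two integrations by parts give
$$c_G:=\int|t|G(t)\,dt=-\frac1\pi\int\frac{\hat G(\xi)}{\xi^2}\,d\xi\ne0 .$$
Let $N$ range over powers of $4$. For each $N$, let $\theta$ range over a maximal $1/N$-separated set of unit vectors with $\theta_1\ge1/2$, and let $b$ range over $N^{-1}\mathbb Z\cap[-1/8,1/8]$. This gives at least $cN^d$ pairs $(\theta,b)$. Define
$$G_{N,\theta,b}(s)=\sqrt N\,G(N(\theta\cdot s-b)),\qquad\zeta_{N,\theta,b}=\omega\,G_{N,\theta,b}.$$

*The family is Bessel.* Take a real Schwartz function $\chi$ with no zeros on $\mathcal S$ and with $\hat\chi$ supported in the ball of radius $1/4$. The Fourier transform of $\chi G_{N,\theta,b}$ is supported within distance $1/4$ of the set $\{\xi\theta:N\le|\xi|\le2N\}$. For different $(N,\theta)$, these sets are at distance at least $1$, so the corresponding functions are orthogonal.

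For fixed $(N,\theta)$, the integrals of $\chi^2$ over hyperplanes are uniformly bounded. Hence
$$\Big\|\sum_bc_b\,\chi G_{N,\theta,b}\Big\|_{L^2}^2\le C\int_{\mathbb R}\Big|\sum_bc_bG(t-Nb)\Big|^2dt\le C\sum_bc_b^2 .$$
The last step uses Cauchy–Schwarz and $\sup_t\sum_{l\in\mathbb Z}|G(t-l)|<\infty$.

Multiplication by $\omega/\chi\in C_c^\infty$ is bounded on $L^2$ and on $H^{-\mu}$. So the whole family $(\zeta_{N,\theta,b})$ is Bessel, and $\|\zeta_{N,\theta,b}\|_{H^{-\mu}}\le CN^{-\mu}$. Direct integration gives $\|\zeta_{N,\theta,b}\|_{L^1}\le CN^{-1/2}$.

*Each test function detects a kink.* For $y$ on the hyperplane with $|y|>3/4$, the line $y+\mathbb R\theta$ misses the support of $\omega$. For the other $y$, (6) gives
$$(\omega v)(y+t\theta)=(\omega v)(y)+t\,v(y)\partial_\theta\omega(y)+\omega(y)A(y)|t|+O(|t|^\alpha).$$
By boundedness, this holds for all $t\in\mathbb R$. The first two terms integrate to zero against $G(Nt)$, so
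$$\int v\,\zeta_{N,\theta,b}=c_GN^{-3/2}\int_{\theta\cdot y=b}\omega(y)A(y)\,dy+O(N^{-1/2-\alpha}).$$
The hyperplane integral, which is a point evaluation when $d=1$, is at least $c$. Thus $\Gamma(\zeta_{N,\theta,b})\ge cN^{-3/2}$ for $C\le N\le c/\epsilon$.

Lemma 1 now gives $C^\star(\mathcal U,\epsilon)^2\ge c\sum_NN^{d-3}$, summed over the powers of $4$ in this range. This proves the first two claims. The third follows from (3) with the largest such $N$. ∎

*Lower bounds in Theorem 1.* Let $\nu>1$ and $1<\alpha<\min\{\nu,2\}$, and take $E=\{s\in\mathcal S:\theta\cdot s=b\}$. By (F2), functions in the unit ball of $\mathcal H_\kappa$ that vanish on $E$ satisfy
$$f(y+t\theta)=t\,\partial_\theta f(y)+O(|t|^\alpha)$$
uniformly. So $\sigma_E$ has the expansion (6), with $A(y)=\sup_f\partial_\theta f(y)\le C$.

To see that $A\ge c$, normalize the function $f(s)=f_0(s)(\theta\cdot s-b)$, whose norm is uniformly bounded. For Matérn and linear kernels, take $f_0=1$. For the SE kernel, take $f_0=\kappa(\cdot,0)$. In that case $s_if_0$ is a multiple of $\partial_{s_i'}\kappa(\cdot,s')|_{s'=0}\in\mathcal H_\kappa$.

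The proof of Lemma 2 uses $v$ only to bound $\Gamma$, so its conclusions hold for $\mathcal B$. Together with (5), they give the lower bounds for $\nu>1$. For $\nu\le1$, (5) alone suffices, since $2\nu<3$ and $\mu/\nu-1>\mu-3/2$. When the exponent is zero, a constant lower bound follows from $\|u\|_{\mathcal H_{k'}}\ge\|u\|_\infty$.

Finally, $C^\star(\mathcal B,0)\ge C^\star(\mathcal B,\epsilon)$, and the right side diverges as $\epsilon\to0$ whenever $d\ge\min\{3,2\nu\}$. ∎

*Proof of Proposition 2.* Observe $a_1$ at $(b+3/4)\theta$ and every other action at $(b-3/4)\theta$. The function $F=(1-\kappa_0^2/(1+\rho))^{1/2}$ is $C^2$ with $F'>0$ on $(0,\infty)$. For $\theta\cdot y=b$,
$$\max_a\sigma_{|\mathcal A|}(y+t\theta,a)=F\Big(\sqrt{|y-b\theta|^2+(3/4+|t|)^2}\Big).$$
Taylor expansion in $|t|$ gives (6) with $\alpha=2$, and Lemma 2 applies. ∎

### 6.4 Upper bounds

Call $V$ an *envelope* if it is the pointwise supremum of a family of functions supported in $[-2,2]^d$ with $H^{\nu+d/2}(\mathbb R^d)$ norms at most $C$. For $\nu=\infty$, use $H^{2+d/2}$.

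We have
$$\sigma_\Sigma(z)=\sup_{\|f\|_{\mathcal H_k}\le1}(\Sigma^{-1/2}f)(z),\qquad \Pi(x)=\max\{x,0\}-\max\{x-w,0\}.$$
By (F1), every $v\in\mathcal V$ is therefore the restriction to $\mathcal S$ of a difference of two envelopes. It suffices to treat one envelope $V$. Let $\Delta_hV$ denote its central second difference with step $h$ in a coordinate direction.

**Lemma 3.** For $q\ge2$ and $0<h\le1/2$,
$$\int|\Delta_hV|^q\le C\,h^{\min\{\nu q,\ q+1\}}\log^q(2/h).$$

*Proof.* If $\nu\le1$, then $V$ inherits the modulus of continuity $Ch^\nu\log(2/h)$ from (F2), and the claim follows.

Let $\nu>1$. Put $\alpha=\min\{\nu,1+1/q\}\in(1,3/2]$ and $q_0=1/(\alpha-1)\ge q$. Restrict to a line in the given direction. By (F2), after rescaling, every $f$ in the family satisfies
$$|f'|\le1,\qquad|f(y)-f(x)-f'(x)(y-x)|\le|y-x|^\alpha .$$
Taking a limit point of the slopes of near-maximizers at $x$, we obtain $D_x\in[-1,1]$ such that
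$$V(y)\ge V(x)+D_x(y-x)-|y-x|^\alpha\qquad\text{for all }y.$$
Adding pairs of these inequalities gives
$$D_y-D_x\ge-2(y-x)^{\alpha-1}\quad(x\le y),\tag{7}$$
$$-2h^\alpha\le\Delta_hV(x)\le h(D_{x+h}-D_{x-h})+2h^\alpha .\tag{8}$$

Let $t\ge4h^\alpha$, and suppose $|\Delta_hV|>t$ at $m\ge1$ points $x_i$ of a coset of $2h\mathbb Z$. These points lie in $[-3,3]$. By (8), $D$ rises by at least $t/(2h)$ across each interval $[x_i-h,x_i+h]$.

The gaps between these intervals have total length at most $6$. By (7) and concavity, $D$ falls by at most $2\cdot6^{\alpha-1}m^{2-\alpha}\le5m^{2-\alpha}$ across all the gaps together. Since $|D|\le1$,
$$\frac{mt}{2h}\le2+5m^{2-\alpha}\le7m^{2-\alpha},\qquad\text{so}\qquad m\le(14h/t)^{q_0}.$$
Integrate over cosets and lines, and use $1+q_0=\alpha q_0$. The set $\{|\Delta_hV|>t\}$ then has measure at most $C(h^\alpha/t)^{q_0}\le C(h^\alpha/t)^q$. Since $\Delta_hV$ is bounded and has bounded support,
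$$\int|\Delta_hV|^q\le Ch^{\alpha q}+Ch^{\alpha q}\int_{4h^\alpha}^C\frac{dt}t\le Ch^{\alpha q}\log(2/h).$$
This proves the lemma, because $\alpha q=\min\{\nu q,q+1\}$. ∎

Fix $\mu\ge d/2$, and expand $V=V_0+\sum_{j\ge0}\sum_lc_{jl}\psi_{jl}$ in the wavelets of (F3). Each $\psi_{jl}$ is a second difference, with step $h=2^{-j-1}$, of a bounded function supported on a cube of side $C2^{-j}$. Moving the difference onto $V$ shows that $|c_{jl}|$ is at most $C$ times the average of $|\Delta_hV|$ over that cube. Jensen's inequality, bounded overlap and Lemma 3 give
$$\sum_l|c_{jl}|^q\le C(j+1)^q\,2^{j(d-\min\{\nu q,\ q+1\})}.\tag{9}$$
Hölder continuity of $V$ also gives $|c_{jl}|\le C2^{-j\min\{\nu,1/2\}}$, so the expansion converges uniformly at a geometric rate.

*Part (a).* Take $q=2$ in (9). By (F3), $\|V\|_{H^\mu}\le C$ for every $\mu<\min\{\nu,3/2\}$. If $d<\min\{3,2\nu\}$, this applies to $\mu=\nu'+d/2$ for the stated range of $\nu'$.

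*Part (c).* Take $q=2+2e(\mu)$, so that $\min\{\nu q,q+1\}\ge2\mu$. Form $u$ from $V$ by dropping all levels above $J=\lceil C\log(1/\epsilon)\rceil$ and all coefficients with $|c_{jl}|\le\tau=c\epsilon/J$. For suitable constants, $\|u-V\|_\infty\le\epsilon$. By (9),
$$\sum_{j\le J}2^{j(2\mu-d)}\sum_{l:|c_{jl}|>\tau}c_{jl}^2\le\tau^{2-q}\sum_{j\le J}2^{j(2\mu-d)}\sum_l|c_{jl}|^q\le CJ^{q+1}\tau^{-2e(\mu)}.\tag{10}$$
Thus $\|u\|_{H^\mu}=\tilde O(\epsilon^{-e(\mu)})$. Now set $\mu=\nu'+d/2$.

*Part (b).* Use the same construction with $\mu=d/2$, and take
$$k'(s,s')=c\sum_l\varphi_l(s)\varphi_l(s')+c\sum_{j\ge0}\frac1{(j+1)^2}\sum_l\psi_{jl}(s)\psi_{jl}(s').$$
For small $c$, bounded overlap gives $k'(s,s)\le1$. The feature representation of $k'$ and (10) give
$$\|u\|_{\mathcal H_{k'}}^2\le C+C\sum_{j\le J}(j+1)^2\sum_{l:|c_{jl}|>\tau}c_{jl}^2=\tilde O\big(\epsilon^{-2e(d/2)}\big).$$
This completes the proof of Theorem 1. ∎

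## 7 Proof of Theorem 3

Let $K_n=[k(z_i,z_j)]_{i,j\le n}$. For $x\in\mathbb R^n$, define the seminorm
$$\|x\|_n=\rho^{-1/2}\Big\|\Sigma_n^{-1/2}\sum_ix_i\phi(z_i)\Big\|=\big(x^\top K_n(K_n+\rho I)^{-1}x\big)^{1/2}\le\|x\|_2 .$$
Write $f=Pv$ and $\xi_v=(v(s_i')-f(z_i))_{i\le n}$. Then
$$\hat f_{n,v}=(I-\Sigma_n^{-1})f+\rho^{-1}\Sigma_n^{-1}\sum_i\xi_{v,i}\,\phi(z_i).$$
Put $W=Bw+\|\xi_v\|_n/\sqrt\rho$. Since $\Sigma_n\succeq I$, Cauchy–Schwarz gives $\|\hat f_{n,v}\|_{\mathcal H_k}\le W$ and $|\hat f_{n,v}-f|\le W\sigma_n$.

The cases $n=0$ and $v=0$ are immediate. Fix $1\le n\le T$. We will show that, with probability at least $1-\delta/T$,
$$\|\xi_v\|_n\le LX\quad\text{for all }v\in\mathcal V_n,\qquad\text{where } X=w\sqrt{\gamma+1}+\beta/2.\tag{11}$$
By (2), this gives $W\le\beta/4+\beta/4$, and a union bound over $n$ proves both inequalities of the theorem. The last claim follows because $Pv\ge0$.

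**Step 1: Symmetrization.** Given $\mathcal F_n$, draw independent states $\tilde s_i\sim P(\cdot|z_i)$ and independent uniform signs $\iota_i$. Let $(x_i^+,x_i^-)$ be $(s_i',\tilde s_i)$ if $\iota_i=1$, and the reversed pair otherwise. Define
$$\tilde\xi_{v,i}=v(s_i')-v(\tilde s_i)=\iota_i\big(v(x_i^+)-v(x_i^-)\big).$$
Let $\mathcal G_{i-1}$ be generated by $\mathcal F_{i-1}$, by $(\tilde s_j,\iota_j)_{j<i}$, and by $x_i^\pm$ (omitted for $i=n+1$). The pair $(s_i',\tilde s_i)$ is conditionally exchangeable, so $\iota_i$ is independent of $\mathcal G_{i-1}$. It is also $\mathcal G_i$-measurable.

**Step 2: Predictable approximations.** Fix $0<\eta\le1/4$. A *tracker* starts from $(\bar g,\bar\Sigma)=(0,I)$. Write $\bar\sigma=\sigma_{\bar\Sigma}$. At a point $z$, it can make one of four updates:
$$\bar g\leftarrow\bar g\pm w\eta\,\phi(z),\qquad\bar\Sigma\leftarrow\bar\Sigma\pm\frac\eta2\,\frac{\phi(z)\otimes\phi(z)}{\bar\sigma^2(z)}.$$
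An update does nothing if $\phi(z)=0$. The operator $\bar\Sigma$ stays positive and invertible, because $\phi(z)\otimes\phi(z)\preceq\bar\sigma^2(z)\bar\Sigma$.

An *instruction* names a round $i$, one of the two states $x_i^\pm$, an action, and one of the four updates. There are $8n|\mathcal A|$ instructions, and hence at most $e^{m\ell}$ lists of length at most $m$. In round $i$, the tracker executes that round's instructions in order and outputs
$$y_i=\bar v(x_i^+)-\bar v(x_i^-),\qquad\text{where }\bar v=\max_a\Pi(r+\bar g+\beta\bar\sigma)(\cdot,a).$$
For each fixed list, $y_i$ is $\mathcal G_{i-1}$-measurable.

**Lemma 4.** Let $M=8\gamma+\beta^2/(4w^2)$. For every outcome and every $v\in\mathcal V_n$, some list of length at most $M/\eta^2$ gives
$$|y_i-(v(x_i^+)-v(x_i^-))|\le14w\eta\qquad\text{for all }i\le n.$$

*Proof.* Let $g$ be the function defining $v$. In round $i$, keep updating as described below until, at all $2|\mathcal A|$ points $z=(x_i^\pm,a)$,
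$$|\bar g(z)-g(z)|\le w\eta,\qquad|\sigma_n^2(z)-\bar\sigma^2(z)|\le\eta\,\bar\sigma^2(z).\tag{12}$$

If the first condition fails, update $\bar g$ with the sign of $g(z)-\bar g(z)$. This decreases $\|g-\bar g\|_{\mathcal H_k}^2$ by at least $w^2\eta^2$. So it happens at most $\beta^2/(4w^2\eta^2)$ times in total.

For the second condition, use the potential
$$\Phi=\mathrm{tr}(\Sigma_n^{-1}\bar\Sigma-I)-\log\det(\Sigma_n^{-1}\bar\Sigma)\ge0 .$$
It is well defined because both operators are finite-rank perturbations of $I$. Initially $\Phi\le\log\det\Sigma_n\le2\gamma$. If the condition fails, update $\bar\Sigma$ with the coefficient $c=\pm\eta/2$ whose sign is opposite to that of $\sigma_n^2(z)-\bar\sigma^2(z)$. The change in $\Phi$ is
$$c\,\frac{\sigma_n^2(z)}{\bar\sigma^2(z)}-\log(1+c)\le c\Big(\frac{\sigma_n^2(z)}{\bar\sigma^2(z)}-1\Big)+c^2\le-\frac{\eta^2}4 .$$
So this happens at most $8\gamma/\eta^2$ times in total.

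It remains to check accuracy. Put $Q=r+g+\beta\sigma_n$ and $\bar Q=r+\bar g+\beta\bar\sigma$. The definition of $\mathcal V_n$ gives $Q\ge\beta\sigma_n/2$. At the points in (12) we have $|\bar\sigma-\sigma_n|\le\eta\sigma_n$, and hence
$$|\bar Q-Q|\le\eta(w+2Q).$$
If $Q\le3w$, this is at most $7w\eta$. If $Q>3w$, both $Q$ and $\bar Q$ exceed $w$, and their projections agree. Thus $|\bar v-v|\le7w\eta$ at $x_i^\pm$. ∎

**Step 3: Chaining.** Let $\eta_j=2^{-j}$ and $J=2+\lfloor\frac12\log_2n\rfloor$, so that $J-1\le\min\{\ell,T\}$. For $v\in\mathcal V_n$ and $2\le j\le J$, let $y^{(j)}$ be the output given by Lemma 4 at accuracy $\eta_j$. Set $y^{(1)}=0$. Then
$$|y_i^{(j)}-y_i^{(j-1)}|\le42w\eta_j .$$

At level $j$, there are at most $N_j=\exp(\frac54M\ell/\eta_j^2)$ pairs of lists. For each fixed pair, clip the difference of the two outputs to $[-42w\eta_j,42w\eta_j]$, and apply (F4) with failure probability $\delta T^{-5/2}/N_j$. Clipping does not change the pairs that arise from some $v$. So, outside an event $\mathcal E$ of probability at most $\delta T^{-3/2}$, for all $v$ and $j$,
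$$\big\|\big(\iota_i(y_i^{(j)}-y_i^{(j-1)})\big)_i\big\|_n\le42w\eta_j\sqrt{2\gamma+\tfrac52M\ell/\eta_j^2+6\ell}\le42\sqrt{21\ell}\,X\le193\sqrt\ell\,X .$$
The remainder after level $J$ has Euclidean norm at most $14w\eta_J\sqrt n\le7w$. Therefore, outside $\mathcal E$,
$$\|\tilde\xi_v\|_n\le193\,\ell^{3/2}X+7w\qquad\text{for all }v\in\mathcal V_n .$$

**Step 4: Removing the auxiliary states.** By Markov's inequality, $\Pr(\mathcal E\mid\mathcal F_n)\le T^{-1/2}$ with probability at least $1-\delta/T$. Given $\mathcal F_n$, the class $\mathcal V_n$ and the seminorm are fixed, and $\xi_v$ is the mean of $\tilde\xi_v$. We also always have $\|\tilde\xi_v\|_n\le w\sqrt n$. Jensen's inequality gives
$$\|\xi_v\|_n\le193\,\ell^{3/2}X+8w\le LX$$
for all $v\in\mathcal V_n$, which is (11). ∎

## 8 Proof of Theorem 4

We follow the window decomposition of Vakili and Olkhovskaya (2024). Work on the event of Theorem 3, and consider the window that starts after $n$ steps. By induction, $v_h\in\mathcal V_n$ for all $h\ge1$, and
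$$\Pi(r+Pv_{h-1})\le q_h\le r+Pv_{h-1}+\tfrac32\beta\sigma_n .\tag{13}$$

We claim that $v_h\ge hJ^\star+v^\star-\sup v^\star$. This holds for $h=0$. If it holds for $h-1$, Assumption 1 gives
$$r+Pv_{h-1}\ge hJ^\star+q^\star-\sup v^\star .$$
The right side is at most $w$, so (13) shows that it is also a lower bound on $q_h$. Maximizing over actions proves the claim. In particular, $v_w\ge wJ^\star-\mathrm{sp}(v^\star)$.

Telescoping the upper bound in (13) along the greedy trajectory bounds the regret of a complete window by
$$\mathrm{sp}(v^\star)+\tfrac32\beta\sum_{j=1}^w\sigma_n(z_{n+j})+\sum_{j=1}^w\big([Pv_{w-j}](z_{n+j})-v_{w-j}(s_{n+j+1})\big).$$
The terms of the last sum are martingale differences bounded by $w$. By the Azuma–Hoeffding inequality, their total over all complete windows is at most $w\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. An incomplete last window costs at most $w$.

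To sum the widths, we use the determinant argument of Abbasi-Yadkori et al. (2011). At most $2\gamma/\log2\le3\gamma$ windows have $\det\Sigma_{n+w}>2\det\Sigma_n$. Since $\sigma_n\le1$, they contribute at most $3w\gamma$.

For a step $t$ in any other window, $\Sigma_n^{-1/2}\Sigma_{t-1}\Sigma_n^{-1/2}\succeq I$ has determinant at most $2$. Hence $\sigma_n^2\le2\sigma_{t-1}^2$. Since $\rho\ge1$,
$$\sum_{t\le T}\sigma_{t-1}^2(z_t)\le2\rho\sum_{t\le T}\log\big(1+\sigma_{t-1}^2(z_t)/\rho\big)=2\rho\log\det\Sigma_T\le4\rho\gamma .$$
By Cauchy–Schwarz, these windows contribute at most $\sqrt{8\rho T\gamma}$. Adding the terms proves the theorem. ∎

## 9 Sobolev Spaces, Wavelets and Self-Normalized Bounds

**(F1)** The RKHS of a Matérn kernel of smoothness $\nu$ on $\mathcal S$ is $H^{\nu+d/2}(\mathcal S)$, with an equivalent norm (Kanagawa et al., 2018). The SE and linear RKHSs embed continuously in every $H^\mu(\mathcal S)$. Each element of $H^\mu(\mathcal S)$ has an extension of comparable norm supported in $[-2,2]^d$.

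**(F2)** By Sobolev embedding, the unit ball of $H^{\nu+d/2}$ has modulus of continuity $Ch^\nu$ if $\nu<1$, and at most $Ch\log(2/h)$ if $\nu=1$, for $h\le1$. If $1<\alpha<2$ and $\alpha\le\nu$, it is bounded in $C^{1,\alpha-1}$.

**(F3)** Fix $\mu>0$. Take compactly supported tensor Daubechies wavelets with more than $\mu$ continuous derivatives and at least two vanishing moments (Daubechies, 1992; Meyer, 1992). Write $\varphi_l$ for the scaling functions and $\psi_{jl}$ for the level-$j$ wavelets, normalized so that $\|\psi_{jl}\|_{L^2}^2=2^{-jd}$. They are uniformly bounded, and their supports at each level have bounded overlap.

A function $V\in L^2(\mathbb R^d)$ has the expansion $V_0+\sum_{j,l}c_{jl}\psi_{jl}$, where $V_0=\sum_l\langle V,\varphi_l\rangle\varphi_l$ and $c_{jl}=2^{jd}\int V\psi_{jl}$. Moreover,
$$\|V\|_{H^\mu}^2\asymp\|V_0\|_{L^2}^2+\sum_{j,l}2^{j(2\mu-d)}c_{jl}^2 .$$
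The high-pass filter polynomial is divisible by $(1-x)^2$. So the mother wavelet is a second difference, with step $1/2$, of a bounded compactly supported function. Each tensor wavelet has at least one such factor.

**(F4)** Let $z_i$ and $y_i$ be $\mathcal G_{i-1}$-measurable with $|y_i|\le b$. Let $\iota_i$ be a $\mathcal G_i$-measurable uniform sign independent of $\mathcal G_{i-1}$. By the self-normalized inequality in Hilbert space (Abbasi-Yadkori, 2012; Whitehouse et al., 2023), with probability at least $1-\delta'$,
$$\|(\iota_iy_i)_{i\le n}\|_n^2\le b^2\big(\log\det\Sigma_n+2\log(1/\delta')\big).$$
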